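# Double AFD Preserves Smoothness: Convergence in Hardy–Sobolev, Besov and Uniform Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function in the Hardy space $H^2$ of the unit disc. Qian, Wu, Qu and Wang introduced its double adaptive Fourier decomposition (D-AFD) and proved convergence in $H^2$. We prove that the same series converges in every Hardy–Sobolev space $H^p_s\subset H^2$, $p<\infty$, that contains $f$, with no loss of smoothness. Corresponding results hold in Besov and Triebel–Lizorkin spaces. The derivatives of order $\alpha<s$ converge at the optimal rate $n^{-(s-\alpha)}$. For $f$ continuous on the closed disc, stopping at the first coefficient below a given tolerance leaves a uniform error $O(\omega_f(1/n)\log\log n)$, where Fourier series require the factor $\log n$. The main tool is a localized Bessel inequality that results from double interpolation.

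## 1. Introduction: The Hardy space and Double AFD

Let $\mathbb D$ be the unit disc and $\sigma$ the normalized arc length on $\mathbb T=\partial\mathbb D$. We identify functions in $H^2$ with their boundary values, write $\langle f,g\rangle=\int f\bar g\,d\sigma$, and denote by $P$ the orthogonal projection of $L^2$ onto $H^2$. For $a\in\mathbb D$ put

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \phi_a(z)=\frac{z-a}{1-\bar az},$$

and for $h\in H^2$ put

$$\|h\|_*=\sup_a|\langle h,e_a\rangle|=\sup_a\sqrt{1-|a|^2}\,|h(a)|.$$

The Core AFD of Qian and Wang [16] repeatedly selects a point at which this supremum is attained. Qian, Wu, Qu and Wang [18, Lemma 1] observed that, at such a point, $h-\langle h,e_a\rangle e_a$ has a double zero. Their *Double AFD* accordingly starts from $f_1=f$ and sets

$$a_k\in\arg\max_a|\langle f_k,e_a\rangle|,\qquad c_k=\langle f_k,e_{a_k}\rangle,\qquad f_{k+1}=\frac{f_k-c_ke_{a_k}}{\phi_{a_k}^2}\in H^2. \tag{1}$$

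Any maximizer may be used. Let $\Theta_k=\prod_{l<k}\phi_{a_l}^2$. The functions $\tilde B_k=\Theta_ke_{a_k}$ form the *double Takenaka–Malmquist (TM) system*. It follows from (1) that

$$g_n:=f-\sum_{k<n}c_k\tilde B_k=\Theta_nf_n,\qquad |c_n|=\|f_n\|_*,\qquad f_n=P\big(\overline{\Theta_n/\Theta_k}\,f_k\big)\quad(k\le n). \tag{2}$$

We omit the tildes that $f_k$ and $g_k$ carry in [18]. If $f_n=0$, the series terminates and all later remainders are zero. In the proofs we therefore assume $f_n\ne0$.

Let $H^2(\mathbb D,M)$ consist of the sums $\sum\beta_je_{b_j}$ with $\sum|\beta_j|\le M$. Theorems 1 and 2 of [18] state that

$$\|g_n\|_2\to0\quad(f\in H^2),\qquad \|g_n\|_2\le M/\sqrt n\quad(f\in H^2(\mathbb D,M)). \tag{3}$$

The rate comes from the method of [4, 17]. Convergence of TM expansions in $H^p$, $1<p<\infty$, is treated in [2, 15]. Qian [14] extends D-AFD to weighted norms equivalent to that of $H^2$, and notes that TM systems lose their orthonormality in Hardy–Sobolev spaces. These results do not control the derivatives of $g_n$ on the boundary. The difficulty is the factor $\Theta_n$, whose derivative has $L^1$ norm $2n-2$ and may be sharply concentrated.

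Let $H^p_s$ be the space of holomorphic $f$ with $\sum(k+1)^s\hat f(k)z^k\in H^p$. We show that the selection rule (1), although it only measures $H^2$ energy, gives

$$\sup_n\|g_n\|_{H^p_s}\le C\|f\|_{H^p_s},\qquad \|g_n\|_{H^p_s}\to0 \tag{4}$$

whenever $p<\infty$ and $f\in H^p_s\subset H^2$. We also prove

$$\|g_n\|_{H^u_\alpha}\le Cn^{-(s-\alpha)}\|f\|_{H^p_s},\qquad 0\le\alpha<s,\quad u=p\,\frac{2s+1}{2\alpha+1}. \tag{5}$$

Finally, if $f$ is continuous on the closed disc, $n\ge3$, and $|c_n|$ is the smallest of $|c_1|,\dots,|c_n|$, then

$$\|g_n\|_\infty\le C\,\omega_f(1/n)\log\log n. \tag{6}$$

**Remark 1.** By (4), if $f'\in H^1$, then the termwise differentiated D-AFD series converges to $f'$ in $H^1$. This is false for Taylor series. For a general complete TM system it can fail even for $f=1$. Indeed, the remainder after $n$ terms is then $\overline{b(0)}\,b$, where $b=\prod_{k\le n}\phi_{a_k}$, and its derivative has $L^1$ norm $n\prod_{k\le n}|a_k|$. The choice $1-|a_k|=1/((k+2)\log(k+2))$ gives a complete system and makes this norm unbounded.

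**Remark 2.** The closest analogues of (4) known to us concern other expansions. They are the stability in $BV$ of Haar thresholding [1], and the Sobolev-type estimates for Blaschke unwinding [3]. The relation between Besov spaces and *best* rational approximation is classical [12, 13].

The paper is arranged as follows. In §2 we fix the function spaces and prove four lemmas on double TM systems and their remainders. In §3 we prove convergence in smoothness norms, and in §4 the rate (5) and its optimality. Uniform convergence on the boundary is treated in §5. Remarks and questions are collected in §6.

## 2. Formulation: Smoothness Spaces and Estimates for Double TM Systems

We write $\lesssim$ for inequalities whose constants depend only on the indices of the spaces and on the integer $m$ below. In particular, they never depend on $f$, $n$ or the $a_k$. We denote by $\mathcal M$ the uncentred Hardy–Littlewood maximal operator, and put

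$$\mathcal Nh(\zeta)=\sup\{|h(z)|:z\in\mathbb D,\ |z-\zeta|\le3(1-|z|)\}.$$

Both $\mathcal M$ and $\mathcal NP$ are bounded on $L^q$ for $1<q<\infty$.

For an integer $m>s\ge0$ and holomorphic $h$, define

$$D^mh=\frac{(z^mh)^{(m)}}{m!}=\sum_k\binom{k+m}{m}\hat h(k)z^k,\qquad V_h(y,\zeta)=y^m\big|D^mh((1-y)\zeta)\big|,$$

where $0<y<1$ and $\zeta\in\mathbb T$. For a function $v(y,\zeta)$, let $\|v\|_{p,r}$ be the $L^p(d\sigma)$ norm of its $L^r(dy/y)$ norm. The Triebel–Lizorkin and Besov spaces are given by

$$\|h\|_{F^s_{p,r}}=\|y^{-s}V_h\|_{p,r},\qquad \|h\|_{B^s_{p,r}}=\big\|\,y^{-s}\|V_h(y,\cdot)\|_p\big\|_{L^r(dy/y)}.$$

We call $(s,p,r)$ *admissible* if

$$s>0,\qquad 0<p<\infty,\qquad q:=p(2s+1)\ge2,\qquad \frac1{s+1}<r<\infty. \tag{7}$$

The third condition says that $s\ge1/p-1/2$. When the first three conditions hold, both $r=2$ and $r=p$ satisfy the fourth.

We use the following standard facts (see [10, 11, 20]).

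* Different $m>s$ give equivalent quasi-norms. Moreover $F^s_{p,2}=H^p_s$ and $F^s_{p,p}=B^s_{p,p}$.
* For admissible indices, $F^s_{p,r}\subset H^2$ and the polynomials are dense in $F^s_{p,r}$.
* If $s_0<s_1$, $0<\vartheta<1$, $0<r\le\infty$ and $s=(1-\vartheta)s_0+\vartheta s_1$, then real interpolation gives $(B^{s_0}_{p,p},B^{s_1}_{p,p})_{\vartheta,r}=B^s_{p,r}$.

From now on $m$ exceeds every smoothness index in use by more than $1$. Cauchy's estimate on the disc with centre $(1-y)\zeta$ and radius $y/2$ gives

$$V_h(y,\zeta)\lesssim\mathcal Nh(\zeta),\qquad V_h(y,\zeta)\lesssim y^{-1/2}\|h\|_*. \tag{8}$$

The first lemma is the place where double interpolation enters.

**Lemma 1** (Localized Bessel inequality). *Let $a_1,\dots,a_n\in\mathbb D$ be arbitrary, and put $\chi_k=\sqrt{1-|a_k|^2}\,\Theta_ke_{a_k}^2$. For all $h\in L^2$ and $w\in\mathbb D$,*

$$\sum_{k=1}^n|\langle h,\chi_k\rangle|^2\,|e_w(a_k)|^2\le2\int|h|^2|e_w|^2\,d\sigma. \tag{9}$$

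*If the $a_k$ are the D-AFD parameters of $f$, then $\langle f,\chi_k\rangle=c_k$.*

*Proof of Lemma 1.* The functions $\tilde B_1,\phi_{a_1}\tilde B_1,\tilde B_2,\phi_{a_2}\tilde B_2,\dots$ are orthonormal, since they form the ordinary TM system of $a_1,a_1,a_2,a_2,\dots$. The identity

$$(1-\bar wz)(1-|a|^2)=(1-\bar wa)(1-\bar az)+(\bar a-\bar w)(z-a)$$

gives

$$(1-\bar wz)\chi_k=(1-\bar wa_k)\tilde B_k+(\bar a_k-\bar w)\phi_{a_k}\tilde B_k. \tag{10}$$

Hence the functions (10) are mutually orthogonal, with squared norms at most $2|1-\bar wa_k|^2$. Apply Bessel's inequality for this system to $h/(1-w\bar z)$, and multiply by $1-|w|^2$. This proves (9).

For D-AFD parameters we have $f=\sum_{l\le k}c_l\tilde B_l+\Theta_{k+1}f_{k+1}$. Thus $\langle f,\tilde B_k\rangle=c_k$ and $\langle f,\phi_{a_k}\tilde B_k\rangle=0$. Now use (10) with $w=0$. ∎

Put

$$\Lambda_a(\zeta)=\frac{(1-|a|)^{1/m}}{|1-\bar a\zeta|^{1+1/m}}.$$

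Let $I_a$ be the open arc with centre $a/|a|$ and measure $1-|a|$, and let $I_0=\mathbb T$. For $\zeta_0\in I_a$ one has $|1-\bar a\zeta|\asymp1-|a|+|\zeta-\zeta_0|$. Therefore, for $\psi\ge0$,

$$\int\Lambda_a\,d\sigma\asymp1,\qquad \int(\Lambda_a+|e_a|^2)\psi\,d\sigma\lesssim\inf_{I_a}\mathcal M\psi. \tag{11}$$

Next we deduce a square function estimate. Deriving such an estimate from a weighted Bessel inequality parallels Rubio de Francia's treatment of equally spaced frequency intervals [19]. The duality step is that of Fefferman and Stein [6].

**Lemma 2.** *For arbitrary $a_1,\dots,a_n$, the sublinear operator*

$$\mathcal Sh=\Big(\sum_k|\langle h,\chi_k\rangle|^2\Lambda_{a_k}\Big)^{1/2}$$

*satisfies $\|\mathcal Sh\|_q\lesssim\|h\|_q$ for $2\le q<\infty$.*

*Proof of Lemma 2.* Write $d_k=|\langle h,\chi_k\rangle|^2$. The case $q=2$ follows from (11) and from (9) with $w=0$.

Let $q>2$. If $I_a\subset I_w$, then $|e_w(a)|^2\gtrsim1/\sigma(I_w)$. So (9) and (11) give, for every open arc $I$,

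$$\sum_{I_{a_k}\subset I}d_k\lesssim\sigma(I)\inf_I\mathcal M(|h|^2)\le\int_I\mathcal M(|h|^2)\,d\sigma.$$

Take $\psi\ge0$ of norm one in $L^{(q/2)'}$, and apply this bound to the components of the open sets $\Omega_\tau=\{\mathcal M\psi>\tau\}$. We obtain

$$\int(\mathcal Sh)^2\psi\,d\sigma\lesssim\sum_kd_k\inf_{I_{a_k}}\mathcal M\psi\le\int_0^\infty\sum_{I_{a_k}\subset\Omega_\tau}d_k\,d\tau\lesssim\int\mathcal M\psi\cdot\mathcal M(|h|^2)\,d\sigma\lesssim\|h\|_q^2.$$

Taking the supremum over $\psi$ finishes the argument. ∎

The third lemma majorizes all reduced remainders at once. Boundedness of co-analytic Toeplitz operators on smoothness spaces is classical (see [9]). We need a pointwise form, which we obtain by the almost diagonal method of [7].

**Lemma 3.** *Let $(s,p,r)$ be admissible and $h\in F^s_{p,r}$. There is $v\ge0$ with*

$$\|v\|_{p,r}+\|v\|_{p,\infty}\lesssim\|h\|_{F^s_{p,r}}$$

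*such that $V_{P(\bar\Psi h)}\le y^sv$ for every finite Blaschke product $\Psi$, including $\Psi=1$.*

*Proof of Lemma 3.* By (7) we can choose $1/(s+1)<\theta<\min(1,p,r)$. For $j\ge0$ put

$$J_j=[2^{-j-1},2^{-j}),\qquad b_j(\xi)=\int_{J_j}\big(t^{-s}V_h(t,\xi)\big)^\theta\,\frac{dt}t.$$

By Hölder's inequality, the norm of $(b_j)$ in $L^{p/\theta}(\ell^{r/\theta})$ is $\lesssim\|h\|^\theta_{F^s_{p,r}}$.

Let $\nu$ be normalized area measure. For holomorphic $G$ we have the Hardy–Littlewood inequality

$$\Big(\int_{\mathbb D}|G|(1-|w|)^{m-1}d\nu\Big)^\theta\lesssim\int_{\mathbb D}|G|^\theta(1-|w|)^{(m+1)\theta-2}d\nu. \tag{12}$$

Indeed, by subharmonicity the right side dominates $|G(w)|^\theta(1-|w|)^{(m+1)\theta}$, and one applies this bound to the factor $|G|^{1-\theta}$ on the left.

For $G=D^mh$, the right side of (12) is $\lesssim\sum_j2^{-j((s+1)\theta-1)}\|b_j\|_1<\infty$. Hence the integral in the following identity converges absolutely:

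$$D^mP(\bar\Psi h)(z)=m\int_{\mathbb D}D^mh(w)\,\overline{\Psi(w)}\,\frac{(1-|w|^2)^{m-1}}{(1-\bar wz)^{m+1}}\,d\nu(w).$$

To verify the identity, note that its left side is the inner product of $h$ with $w\mapsto\Psi(w)(1-\bar zw)^{-m-1}$. Expand both functions in Taylor series and use

$$m\int_{\mathbb D}|w|^{2k}(1-|w|^2)^{m-1}d\nu=\binom{k+m}m^{-1}.$$

Now use $|\Psi|\le1$, and apply (12) to $G(w)=D^mh(w)(1-\bar zw)^{-m-1}$ with $z=(1-y)\zeta$. For $y\in J_i$ this gives

$$\big(y^{-s}V_{P(\bar\Psi h)}(y,\zeta)\big)^\theta\lesssim\sum_j\int_{\mathbb T}\frac{2^{-i(m-s)\theta}\,2^{-j((s+1)\theta-1)}\,b_j(\xi)}{(2^{-i}+2^{-j}+|\zeta-\xi|)^{(m+1)\theta}}\,d\sigma(\xi)\lesssim\sum_j2^{-\delta|i-j|}\mathcal Mb_j(\zeta),$$

where $\delta=\min\{(m-s)\theta,(s+1)\theta-1\}>0$.

On $J_i\times\mathbb T$, define $v^\theta$ to be a suitable constant times the last sum. The Fefferman–Stein theorem [6] says that $(b_j)\mapsto(\mathcal Mb_j)$ is bounded on $L^{p/\theta}(\ell^{r/\theta})$, since both exponents lie in $(1,\infty)$. Together with Young's inequality for sequences, it gives the bound for $\|v\|_{p,r}$. As $v$ is constant in $y$ on each $J_i$, we also have $\|v\|_{p,\infty}\lesssim\|v\|_{p,r}$. ∎

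The fourth lemma measures the cost of multiplication by $\Theta_n$. Majorants of the type $\sum\Lambda_{a_k}$ for derivatives of Blaschke products go back to Pekarskii [12]. For related multiplication criteria, see Dyakonov [5].

**Lemma 4.** *Let $A=\sum_{k\le n}\Lambda_{a_k}$ and $\rho=\min(1,1/A)$. For $h\in H^2$, at every $\zeta\in\mathbb T$,*

$$V_{\Theta_nh}(y,\zeta)\lesssim V_h(y,\zeta)+\mathbf 1_{\{y<\rho\}}\frac{y^m}\rho\int_y^\rho V_h(t,\zeta)\frac{dt}{t^m}+\mathcal Nh(\zeta)\min(1,yA)^m. \tag{13}$$

*Proof of Lemma 4.* If $y\ge\rho$, then $yA\ge1$, and (13) follows from (8). Let $y<\rho$.

For $z$ on the radius $[0,\zeta]$ we have $1-|a|\le|1-\bar a\zeta|\le2|1-\bar az|$. Thus, for $1\le j\le m$,

$$|\phi_a^{(j)}(z)|\lesssim\frac{1-|a|}{|1-\bar a\zeta|^{j+1}}\le\Lambda_a(\zeta)^j.$$

The multinomial Leibniz formula now gives $|\Theta_n^{(j)}(z)|\lesssim A^j\le\rho^{-j}$, with constants independent of $n$.

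Put $H=z^mh$. Taylor's formula along the radius, starting at $(1-\rho)\zeta$, gives

$$|H^{(m-j)}((1-y)\zeta)|\lesssim\sum_{l=0}^{j-1}\rho^l|H^{(m-j+l)}((1-\rho)\zeta)|+\rho^{j-1}\int_y^\rho V_h(t,\zeta)\frac{dt}{t^m}.$$

If $\rho=1$, the sum vanishes, because $H$ has a zero of order at least $m$ at the origin. Otherwise $\rho=1/A$, and Cauchy's estimate bounds the sum by $C\rho^{j-m}\mathcal Nh(\zeta)$. Inserting these bounds into

$$m!\,D^m(\Theta_nh)=\sum_{j=0}^m\binom mj\Theta_n^{(j)}H^{(m-j)}$$

proves (13). ∎

## 3. Convergence of D-AFD in Smoothness Norms

**Theorem 1** (Convergence without loss of smoothness). *Let $X$ be one of the following spaces:*

1. *$F^s_{p,r}$ with $(s,p,r)$ admissible, in particular $H^p_s$ or $B^s_{p,p}$ with $0<p<\infty$, $s>0$ and $s\ge1/p-1/2$;*
2. *$B^s_{p,r}$ with $0<p,r<\infty$ and $s>\max(0,1/p-1/2)$.*

*For every $f\in X$ and every choice of maximizers in (1),*

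$$\sup_n\|g_n\|_X\le C_X\|f\|_X,\qquad f=\sum_{k\ge1}c_k\tilde B_k\quad\text{in }X.$$

*In the second case the inequality also holds for $r=\infty$.*

The proof balances the two factors of $g_n=\Theta_nf_n$. A small value of $\min_{k\le n}|c_k|$ forces $f_n$ to be small. On the other hand, by Lemma 2, the same number limits how densely the zeros of $\Theta_n$ can accumulate. Its powers cancel exactly in (13).

Since $f\mapsto g_n$ is nonlinear, a norm bound alone would not permit density or interpolation arguments. We therefore carry a decomposition of $f$ through the estimate.

The numbers $|c_k|$ are not assumed to decrease. For fixed $n$ we group the indices by their running minimum:

$$\mu_k=\min_{l\le k}|c_l|,\qquad\mu=\mu_n>0,\qquad K_j=\{k\le n:2^j\mu\le\mu_k<2^{j+1}\mu\},\quad j\ge0.$$

Each nonempty block $K_j$ is an interval of integers, and its first element $\kappa_j$ satisfies $|c_{\kappa_j}|=\mu_{\kappa_j}$. Hence

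$$|c_{\kappa_j}|<2^{j+1}\mu,\qquad |c_k|\ge2^j\mu\quad(k\in K_j). \tag{14}$$

The pairs $(a_k,c_k)$, $k\in K_j$, are the initial parameters and coefficients of a D-AFD of $f_{\kappa_j}$.

**Lemma 5.** *Let $(s_0,p,r)$ and $(s_1,p,r)$ be admissible, and let $f=f^0+f^1$ with $E_i=\|f^i\|_{F^{s_i}_{p,r}}<\infty$. For each $n$ there are $\tilde v_0,\tilde v_1\ge0$ such that the D-AFD remainder of $f$ satisfies*

$$V_{g_n}\le y^{s_0}\tilde v_0+y^{s_1}\tilde v_1,\qquad \|\tilde v_i\|_{p,r}+\|\tilde v_i\|_{p,\infty}\lesssim E_i. \tag{15}$$

*Proof of Lemma 5.* Put $\gamma_i=1/(2s_i+1)$ and $q_i=p/\gamma_i\ge2$. Let $v_i$ be the majorant that Lemma 3 assigns to $f^i$, and put $U_i=\sup_yv_i$. By (2), for every $k$,

$$V_{f_k}\le\sum_iy^{s_i}v_i\le\sum_iy^{s_i}U_i,\qquad\|U_i\|_p\lesssim E_i. \tag{16}$$

*Step 1: remainders with a small coefficient.* Suppose $|c_k|\le\lambda$. Taylor's formula for $z^mf_k$ at the origin gives $|f_k(\zeta)|\le m\int_0^1V_{f_k}(t,\zeta)\,dt/t$ almost everywhere. We combine (8) and (16), splitting the integral as in Hedberg's argument [8]:

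$$|f_k|\lesssim\sum_i\int_0^\infty\min\big(\lambda t^{-1/2},\,t^{s_i}U_i\big)\frac{dt}t\lesssim\sum_i\lambda\,(U_i/\lambda)^{\gamma_i}.$$

Dividing $f_k$ in proportion to the two terms on the right, we obtain measurable functions $h^0,h^1$ on $\mathbb T$ with

$$f_k=h^0+h^1,\qquad\|h^i\|_{q_i}\lesssim\lambda\,(E_i/\lambda)^{\gamma_i}. \tag{17}$$

*Step 2: the size of $f_n$.* Choose $k\le n$ with $|c_k|=\mu$, and use (17) with $\lambda=\mu$. By (2), $f_n=\sum_iP(\overline{\Theta_n/\Theta_k}\,h^i)$. The boundedness of $\mathcal NP$ gives

$$\mathcal Nf_n\le\mu(Y_0+Y_1),\qquad Y_i\ge0,\qquad\|Y_i\|_{q_i}\lesssim(E_i/\mu)^{\gamma_i}. \tag{18}$$

*Step 3: the density of the parameters.* For a nonempty block $K_j$, let $\mathcal S_j$ be the operator of Lemma 2 built from $(a_k)_{k\in K_j}$. Write $f_{\kappa_j}=h_j^0+h_j^1$ as in (17), with $\lambda=2^{j+1}\mu$. By (14) and the last assertion of Lemma 1,

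$$2^j\mu\Big(\sum_{k\in K_j}\Lambda_{a_k}\Big)^{1/2}\le\mathcal S_jf_{\kappa_j}\le\mathcal S_jh_j^0+\mathcal S_jh_j^1.$$

Put $Z_i=\sum_j(2^j\mu)^{-1}\mathcal S_jh^i_j$, where the sum runs over the nonempty blocks. With $A$ as in Lemma 4, Lemma 2 gives

$$A^{1/2}\le Z_0+Z_1,\qquad\|Z_i\|_{q_i}\lesssim\sum_{j\ge0}\Big(\frac{E_i}{2^j\mu}\Big)^{\gamma_i}\lesssim(E_i/\mu)^{\gamma_i}. \tag{19}$$

*Step 4: the product.* Apply (13) with $h=f_n$. By (16), and since $m>s_i+1$, its first two terms are

$$\lesssim\sum_iy^{s_i}\Big(v_i+U_i\,\frac y\rho\,\mathbf 1_{\{y<\rho\}}\Big).$$

The functions in parentheses satisfy the norm bounds in (15).

For the third term, put $W_i=Y_i+Z_i$ and $\Phi_y(x)=x\min(1,yx^2)^m$. The function $\Phi_y$ is increasing and satisfies $\Phi_y(2x)\le2^{2m+1}\Phi_y(x)$. So (18) and (19) give

$$\mathcal Nf_n\cdot\min(1,yA)^m\le\mu\,\Phi_y(W_0+W_1)\lesssim\sum_i\mu\,\Phi_y(W_i).$$

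The substitution $\tau=yx^2$ turns $y^{-s_i}\Phi_y(x)$ into $x^{2s_i+1}\tau^{-s_i}\min(1,\tau)^m$. Since $0<s_i<m$, its norms in $L^r(dy/y)$ and in $L^\infty$ are $\lesssim x^{1/\gamma_i}$. Both mixed norms of $\mu y^{-s_i}\Phi_y(W_i)$ are therefore

$$\lesssim\mu\,\big\|W_i^{1/\gamma_i}\big\|_p=\mu\,\|W_i\|_{q_i}^{1/\gamma_i}\lesssim\mu\cdot\frac{E_i}\mu=E_i.$$

This proves (15). ∎

*Proof of Theorem 1.* By (3), $V_{g_n}\to0$ uniformly on $\{y\ge\eta\}$ for each $\eta>0$.

In the first case, Lemma 5 with $f^1=0$ gives the norm bound. Given $\varepsilon>0$, choose a polynomial $f^1$ with $\|f-f^1\|_X\le\varepsilon$, and apply Lemma 5 with $s_0=s$ and $s_1=s+1$. Uniformly in $n$,

$$\big\|y^{-s}V_{g_n}\mathbf 1_{\{y<\eta\}}\big\|_{p,r}\lesssim\varepsilon+\eta\,\|f^1\|_{F^{s+1}_{p,r}}.$$

Letting first $n\to\infty$, then $\eta\to0$ and finally $\varepsilon\to0$, we obtain $\|g_n\|_X\to0$.

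In the second case, choose $\max(0,1/p-1/2)<s_0<s<s_1$. The triples $(s_i,p,p)$ are admissible. Let

$$\mathcal K(\tau)=\inf_{f=f^0+f^1}\big(\|f^0\|_{B^{s_0}_{p,p}}+\tau\|f^1\|_{B^{s_1}_{p,p}}\big),\qquad\vartheta=\frac{s-s_0}{s_1-s_0}.$$

By (15), $\|V_{g_n}(y,\cdot)\|_p\lesssim y^{s_0}E_0+y^{s_1}E_1$ for every decomposition of $f$. The left side does not depend on the decomposition. Hence

$$y^{-s}\|V_{g_n}(y,\cdot)\|_p\lesssim\tau^{-\vartheta}\mathcal K(\tau),\qquad\tau=y^{s_1-s_0}.$$

The right side is independent of $n$. By the interpolation identity of §2, its $L^r(dy/y)$ norm is $\lesssim\|f\|_{B^s_{p,r}}$. This proves the bound for $0<r\le\infty$. For $r<\infty$, dominated convergence gives $\|g_n\|_X\to0$. ∎

**Remark 3.** The condition $s\ge1/p-1/2$ cannot be relaxed. If it fails, take $1/2<\beta<1/p-s$. Then $f=(1-z)^{-\beta}$ lies in $F^s_{p,r}$, but $\sqrt{1-|a|^2}\,|f(a)|$ is unbounded, so $a_1$ does not exist.

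**Remark 4.** The remaining case of (4) is $s=0$, $2\le p<\infty$, and it follows by the usual argument (cf. [2, 15]). The bound comes from (2) and the M. Riesz theorem. Suppose a polynomial $Q$ of degree $N$ satisfies $\|f-Q\|_p\le\varepsilon$. Since $P(\bar\Theta_nQ)$ has degree at most $N$, the Taylor tail of $f_n$ beyond degree $N$ has $L^p$ norm $\lesssim\varepsilon$. The first $N+1$ coefficients tend to zero by (3). Thus $\|g_n\|_p=\|f_n\|_p\to0$.

## 4. Convergence Rate of D-AFD and of Its Derivatives

**Theorem 2.** *Let $(s,p,r)$ be admissible, $0\le\alpha<s$ and $u=p(2s+1)/(2\alpha+1)$. For all $f\in F^s_{p,r}$ and $n\ge1$,*

$$\|g_n\|_{H^u_\alpha}\le Cn^{-(s-\alpha)}\|f\|_{F^s_{p,r}}.$$

*No choice of rational approximants of degree at most $2n$, with poles outside the closed disc, achieves a better order on the unit ball of $F^s_{p,r}$.*

*Proof of Theorem 2.* Normalize $\|f\|_{F^s_{p,r}}=1$ and put $\gamma=1/(2s+1)$, $q=p/\gamma$. We use the proof of Lemma 5 with $f^1=0$. By (11) and (19),

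$$n\lesssim\|A\|_1\le\|A^{1/2}\|_q^2\lesssim\mu^{-2\gamma}.$$

Thus $\mu\lesssim n^{-s-1/2}$, and (18) gives

$$\|\mathcal Ng_n\|_q\le\|\mathcal Nf_n\|_q\lesssim\mu^{1-\gamma}\lesssim n^{-s}. \tag{20}$$

This proves the case $\alpha=0$.

Let $\alpha>0$. By (8) and (15), $V_{g_n}\lesssim\min(\mathcal Ng_n,\,y^sU)$ for some $U$ with $\|U\|_p\lesssim1$. Therefore

$$\Big(\int_0^1(y^{-\alpha}V_{g_n})^2\frac{dy}y\Big)^{1/2}\lesssim(\mathcal Ng_n)^{1-\alpha/s}\,U^{\alpha/s}.$$

Since $1/u=(1-\alpha/s)/q+(\alpha/s)/p$, Hölder's inequality and (20) give the asserted rate.

For the lower bound, let $R$ be any rational function of the stated kind. Then $D^mR$ has degree at most $d=C_mn$, with $C_m$ a positive integer. On a circle $|z|=1-y$, its real part either vanishes identically or has at most $2d$ zeros.

Put $L=4d$ and divide $\mathbb T$ into the $L$ half-open periods of $\zeta^L$. On at least half of them, $\operatorname{Re}D^mR((1-y)\zeta)$ does not change sign. On a third of each such period, $|\operatorname{Re}\zeta^L|\ge1/2$ and $\operatorname{Re}\zeta^L\cdot\operatorname{Re}D^mR((1-y)\zeta)\le0$. So for each $y\in[1/(2L),1/L]$,

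$$V_{z^L-R}(y,\zeta)\ge\frac12\,y^m\binom{L+m}m(1-y)^L\gtrsim1$$

on a set of $\zeta$ of measure at least $1/6$.

By Fubini's theorem, there is a set of $\zeta$ of measure at least $1/12$ on which this inequality holds for at least a twelfth of those $y$. Hence $\|z^L-R\|_{H^u_\alpha}\gtrsim L^\alpha$. Since $\|z^L\|_{F^s_{p,r}}\asymp L^s$ and $L\asymp n$, the order cannot be improved. ∎

**Remark 5.** The kernels $e_a$ are uniformly bounded in $B^{1/2}_{1,1}$, because

$$\|V_{e_a}(y,\cdot)\|_1\lesssim(1-|a|)^{1/2}\,y^m(y+1-|a|)^{-m}.$$

So, apart from the value of the constant, the rate in (3) is the single case $(s,p,r,\alpha)=(\tfrac12,1,1,0)$ of Theorem 2. As another example, $f'\in H^1$ gives both $\|g_n'\|_1\to0$ and $\|g_n\|_3=O(1/n)$.

## 5. Uniform Convergence on the Boundary

In this section $f$ is holomorphic in $\mathbb D$ and continuous on its closure, and

$$\omega(\delta)=\omega_f(\delta)=\sup_{|x-x'|\le\delta}|f(e^{ix})-f(e^{ix'})|.$$

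All constants are absolute. Call $n$ a *stopping index* if $|c_n|=\min_{k\le n}|c_k|$. For every tolerance $\varepsilon>0$, the first $n$ with $|c_n|\le\varepsilon$ is a stopping index.

**Theorem 3** (Uniform convergence of D-AFD).

1. *At every stopping index $n\ge3$,*
$$\|g_n\|_\infty\le C\,\omega(1/n)\log\log n.$$
*In particular, if $\omega(\delta)\log\log(1/\delta)\to0$ as $\delta\to0$, then D-AFD stopped at tolerance $\varepsilon$ converges uniformly to $f$ as $\varepsilon\to0$.*
2. *If $\omega(\delta)\log(1/\delta)\to0$ as $\delta\to0$, then the whole sequence of D-AFD partial sums converges uniformly to $f$.*

For Taylor partial sums, the analogue of the first estimate needs the factor $\log n$, since their norms on the disc algebra have that order.

We use two classical tools [21]. The first is Jackson's theorem: a continuous function can be approximated within $C\omega(1/N)$ by a trigonometric polynomial of degree at most $N$, obtained by convolution. For our $f$ this is an analytic polynomial $p_N$, and we write $h_N=f-p_N$.

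The second is the de la Vallée Poussin operator $\Pi_N$. Its multiplier is $1$ for $|k|\le N$, is $0$ for $|k|\ge2N$, and is linear in between. On $L^\infty$ one has $\|\Pi_N\|\le3$ and $\|\Pi_NP\|\lesssim\log(2N)$.

*Proof of Theorem 3.* Fix any $n\ge3$, and use the notation $\mu,K_j,\kappa_j$ of §3.

*Step 1: bounded symbols for the remainders.* Since $P(\bar\Theta_kp_N)$ has degree at most $N$,

$$f_k=\Pi_Nf_k+(I-\Pi_N)P(\bar\Theta_kh_N). \tag{21}$$

The polynomial $\Pi_Nf_k$ has degree at most $2N$. With $\varrho=1-1/(2N)$, the maximum principle for the reversed polynomial gives

$$\|\Pi_Nf_k\|_\infty\le3\varrho^{-2N}\max_{|z|=\varrho}|f_k(z)|\lesssim\sqrt N\,|c_k|. \tag{22}$$

As $P$ commutes with $\Pi_N$, for every $k$ and $N$ there is a function $\psi$ with

$$f_k=P\psi,\qquad\|\psi\|_\infty\lesssim\sqrt N\,|c_k|+\omega(1/N). \tag{23}$$

*Step 2: counting the parameters.* Let $N_j$ be the least positive integer with $\omega(1/N_j)\le2^j\mu\sqrt{N_j}$. From now on $N=N_0$.

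For a nonempty block $K_j$, (14) and (23) give $f_{\kappa_j}=P\psi$ with $\|\psi\|_\infty\lesssim2^j\mu\sqrt{N_j}$. Apply Lemma 1 to $\psi$ and the parameters of this block. The inner products in (9) are the $c_k$, $k\in K_j$, because the $\chi_k$ are analytic. By (14),

$$\sum_{k\in K_j}|e_w(a_k)|^2\lesssim N_j\qquad(w\in\mathbb D). \tag{24}$$

We now sum over the blocks. Recall that $\omega(b\delta)\le2b\,\omega(\delta)$ for $b\ge1$. For $j\ge1$, the integer $N'=\lceil2^{-2(j-1)/3}N\rceil\le N$ therefore satisfies

$$\omega(1/N')\le2(N/N')^{3/2}\mu\sqrt{N'}\le2^j\mu\sqrt{N'}.$$

Hence $N_j\le1+2^{-2(j-1)/3}N$.

Next, $\|f_2\|_2^2=\|f\|_2^2-|c_1|^2$ and $|c_1|\ge|f(0)|$. So for $k\ge2$,

$$|c_k|\le\|f_2\|_2\le\|f-f(0)\|_2\le\omega(\pi)\le4N\omega(1/N)\le4N^{3/2}\mu. \tag{25}$$

By (14), only $O(\log(2N))$ blocks are nonempty. Summing (24), we obtain

$$\sum_{k\le n}|e_w(a_k)|^2\lesssim N\qquad(w\in\mathbb D). \tag{26}$$

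We also record that

$$n\lesssim N,\qquad\mu\sqrt N\lesssim\omega(1/N). \tag{27}$$

The first inequality is (26) with $w=0$. The second follows from the minimality of $N$ if $N\ge2$, and from (25) if $N=1$.

Fix $\zeta\in\mathbb T$ and $0<\tau\le1$. If $w=(1-\tau)\zeta$ and $|a-\zeta|\le\tau$, then $|e_w(a)|^2\ge1/(4\tau)$. By (26), at most $CN\tau$ of the points $a_1,\dots,a_n$ lie within distance $\tau$ of $\zeta$. By (27), the same holds for $\tau>1$. The $l$-th nearest point is thus at distance at least $l/(CN)$, and

$$|\Theta_n'(\zeta)|=2\sum_{k<n}\frac{1-|a_k|^2}{|\zeta-a_k|^2}\le\sum_{k<n}\frac4{|\zeta-a_k|}\lesssim N\log n. \tag{28}$$

*Step 3: the high frequencies.* For $l\ge0$, split

$$\Pi_{2^{l+1}N}-\Pi_{2^lN}=\Delta_l^++\Delta_l^-$$

into its positive and negative frequency parts. The kernel of each part is a combination of two modulated Fejér kernels with coefficients $1$ and $1/2$. Each part therefore has norm at most $3/2$ on $L^\infty$.

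Put $G=\bar\Theta_nh_N$. By (21), for every integer $L\ge1$,

$$(I-\Pi_N)f_n=\sum_{l\ge0}\Delta_l^+G=\sum_{l<L}\Delta_l^+G+(I-\Pi_{2^LN})G-\sum_{l\ge L}\Delta_l^-G \tag{29}$$

in $L^2$. By (28) and Jackson's theorem, there is a trigonometric polynomial $T_l$ of degree at most $2^lN$ with $\|\bar\Theta_n-T_l\|_\infty\lesssim2^{-l}\log n$. Since $h_N$ is analytic, $T_lh_N$ has no frequencies below $-2^lN$, and so $\Delta_l^-(T_lh_N)=0$. Consequently

$$\|\Delta_l^-G\|_\infty\lesssim2^{-l}\,\omega(1/N)\log n.$$

Choosing $2^L\asymp\log n$ in (29), we get

$$\|(I-\Pi_N)f_n\|_\infty\lesssim\omega(1/N)\big(L+2^{-L}\log n\big)\lesssim\omega(1/N)\log\log n. \tag{30}$$

*Step 4: the low frequencies.* If $n$ is a stopping index, then $|c_n|=\mu$, and (22) and (27) give $\|\Pi_Nf_n\|_\infty\lesssim\omega(1/N)$. Also $\omega(1/N)\lesssim\omega(1/n)$ by (27), and $\|g_n\|_\infty=\|f_n\|_\infty$. Together with (30), this proves the first assertion.

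For general $n$, choose $k\le n$ with $|c_k|=\mu$. By (23) and (27), $f_k=P\psi$ with $\|\psi\|_\infty\lesssim\omega(1/N)$. Then $f_n=P(\overline{\Theta_n/\Theta_k}\,\psi)$ by (2), and hence

$$\|\Pi_Nf_n\|_\infty\lesssim\omega(1/N)\log(2N).$$

By (30) and $n\lesssim N$, the same bound holds for $\|g_n\|_\infty$. As $N\to\infty$ with $n$, the second assertion follows. ∎

## 6. Concluding Remarks and Questions

**Remark 6.** Let $B_k=e_{a_k}\prod_{l<k}\phi_{a_l}$ be the ordinary TM system of the D-AFD parameters. Lemma 1 says that $c_k=\sqrt{1-|a_k|^2}\,\langle f,B_k^2\rangle$. Up to normalization, the D-AFD coefficients are thus the diagonal entries of the Hankel form of $f$ in this system. In particular, $\|c_k\tilde B_k\|_\infty\le2|\langle f,B_k^2\rangle|$. Since $\sum_k|B_k(b)|^2\le(1-|b|^2)^{-1}$, every $f=\sum\beta_je_{b_j}$ satisfies

$$\sum_k\|c_k\tilde B_k\|_\infty\le2\sum_j\frac{|\beta_j|}{\sqrt{1-|b_j|^2}}.$$

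When the right side is finite, D-AFD converges absolutely and uniformly.

**Remark 7.** The orthogonality of the functions (10) depends on each parameter occurring twice. Our proofs therefore use the double zeros in an essential way, and we make no corresponding claim for Core AFD.

**Remark 8.** We do not know whether the factor $\log\log n$ in Theorem 3 can be removed, or whether that estimate holds at all indices. Our constants are not explicit, so the question in [18, Remark 6] of replacing $M/\sqrt n$ by $M/\sqrt{2n}$ is not settled here.
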